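\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,bm,bbold,hyperref}

\title{The Number of Matrix Multiplications in Tropical Binomial Expansions:\\
Subquadratic Schemes and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
The Hurwitz product $\bm Q_{kl}$ is the sum of all products of $k$ factors
$\bm A$ and $l$ factors $\bm B$. Krivulin's direct solution of a constrained
tropical optimization problem of order $n$ uses sums
$\bm T_0,\ldots,\bm T_{n-1}$ of such products, and obtains them with
$\Theta(n^2)$ matrix multiplications. We ask how far this number can be reduced
by schemes that only add matrices, multiply them, and scale them by constants.
Over every idempotent semifield, $O(n^{7/4}\log^5n)$ multiplications suffice and
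$\Omega(n^{3/2})$ are necessary. A single matrix $\bm T_k$ takes $O(n^{3/2})$
multiplications, and needs $\Omega(n^{4/3})$ when $k/n$ is bounded away from $0$
and $1$. For the central products $\bm Q_{11},\ldots,\bm Q_{nn}$ of matrices of
arbitrary order, we find the exact order $\Theta(n^{3/2})$. The lower bounds
concern these matrices, and do not apply to algorithms that work with individual
entries or solve the optimization problem without forming them.
\end{abstract}

\section{Introduction}

Many optimization problems over idempotent semifields can be solved in closed
form. When the objective involves a matrix $\bm A$ and the constraints involve a
matrix $\bm B$, the solution comes from expanding powers of
$\theta^{-1}\bm A\oplus\bm B$ in the parameter $\theta$. The coefficients are the
sums $\bm Q_{kl}$ of all products of $k$ factors $\bm A$ and $l$ factors $\bm B$,
known in matrix analysis as Hurwitz products (see, e.g., \cite{FF}).

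Krivulin \cite{K1} minimizes
$\bm x^-\bm A\bm x\oplus\bm x^-\bm p\oplus\bm q^-\bm x\oplus r$ over vectors of
order $n$ subject to $\bm B\bm x\oplus\bm g\leq\bm x\leq\bm h$, and applies the
result to project scheduling. The minimum is expressed through the matrices
\begin{equation}\label{E-T}
\bm T_k=\bigoplus_{l=0}^{n-k-1}\bm Q_{kl},\qquad
\bm S_{k+1}=\bm A\bm T_k,\qquad k=0,\ldots,n-1.
\end{equation}
They are evaluated with $\Theta(n^2)$ matrix multiplications by the recurrence
\begin{equation}\label{E-Pascal}
\bm Q_{kl}=\bm A\bm Q_{k-1,l}\oplus\bm B\bm Q_{k,l-1}.
\end{equation}
This gives the estimate of $O(n^5)$ scalar operations stated in \cite{K2,KG}.
Similar sums occur in \cite{KS}.

Over the real field, the coefficients of an $n$th power can be found by
interpolation with $O(n\log n)$ matrix multiplications, but interpolation needs
subtraction. Direct repeated squaring remains quadratic, because its last step is
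a convolution of two sequences of about $n/2$ matrices. We know of no earlier
subquadratic scheme over idempotent semifields, even for the single product
$\bm Q_{nn}$, and of no superlinear lower bound.

The closest results concern the set of binary words with given numbers of zeros
and ones. Cseresnyes and Seiwert \cite{CS} show that, when both numbers are $n$,
its regular expressions have length $n^{\Theta(\log n)}$. This corresponds to
formulas, in which no intermediate result is reused. Reuse corresponds to
context-free grammars. The lower bounds for grammars in \cite{EKSW,F} count
nonterminals. Such a count cannot be superlinear here, since repeated halving
needs only $O(n)$ nonterminals.

In this paper, we prove the following bounds on the number of matrix
multiplications, for the schemes defined in Section~\ref{S-D}.
\begin{center}\small
\begin{tabular}{p{6.3cm}ll}
\hline
Matrices to be computed & Lower bound & Upper bound\\
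\hline
$\bm T_0,\ldots,\bm T_{n-1}$
 & $\Omega(n^{3/2})$ & $O(n^{7/4}\log^5n)$\\
The same, if every multiplication has a factor of degree at most $n/16$
 & $\Omega(n^2)$ & $O(n^2)$ by \eqref{E-Pascal}\\
One $\bm T_k$, with $k/n$ bounded away from $0$ and $1$
 & $\Omega(n^{4/3})$ & $O(n^{3/2})$\\
$\bm Q_{11},\ldots,\bm Q_{nn}$
 & $\Omega(n^{3/2})$ & $O(n^{3/2})$\\
All $\bm Q_{kl}$ for $r\geq n^{1/4}$ values of $k+l$ in $[n/2,n]$ that are at
least $\sqrt n$ apart
 & $\Omega(rn^{3/2})$ & $O(rn^{3/2}\log^5n)$\\
\hline
\end{tabular}
\end{center}
Thus recurrence \eqref{E-Pascal} is optimal among unbalanced schemes, while
general schemes improve on it by a power of $n$, though never by more than a
factor of order $\sqrt n$. The exact exponents in the first and third rows remain
open.

The schemes use idempotency, which allows a product to be generated many times.
We slide the points at which a word is cut until its parts have convenient
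numbers of letters. This is a discrete intermediate value argument, familiar from
L\'evy's chord theorem. The second scheme also uses the baby-step giant-step idea
(compare \cite{PS}). In the lower bounds, the passage to supports and their
homogeneous parts is standard \cite{JS,J}. The bounds themselves come from words
that follow random broken lines.

Section~\ref{S-D} fixes the notation, and Section~\ref{S-P} reduces the question
to one about words. The schemes are constructed in Section~\ref{S-U}, and the
lower bounds are proved in Section~\ref{S-L}. Section~\ref{S-A} gives
applications.

\section{Basic definitions and notation}\label{S-D}

\subsection{Idempotent semifield and matrices}

Let $(\mathbb X,\oplus,\otimes,\mathbb0,\mathbb1)$ be an idempotent semifield,
that is, a commutative semiring with $\mathbb0\ne\mathbb1$ in which
$x\oplus x=x$ and every nonzero element is invertible. An example is
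$(\mathbb R\cup\{-\infty\},\max,+,-\infty,0)$. Sums and products of nonzero
elements are nonzero. We write $x\leq y$ if $x\oplus y=y$.

Matrix operations are defined by the usual formulas, and $\bm I$ is the identity
matrix. For $\bm B$ of order $n$, put
$\mathrm{Tr}(\bm B)=\mathrm{tr}\,\bm B\oplus\cdots\oplus\mathrm{tr}\,\bm B^n$.
The solution in \cite{K1} assumes $\mathrm{Tr}(\bm B)\leq\mathbb1$. Outside matrix
expressions, all arithmetic below is ordinary real arithmetic.

\subsection{Words and Hurwitz products}

We consider words in the letters $a$ and $b$. The length of $w$ is $|w|$, and
$w[i,j]$ is the factor formed by the letters in positions $i+1,\ldots,j$. The
\emph{type} of a word is the pair $(t,y)$, where $t$ is its length and $y$ is the
number of letters $a$. For a real $\rho$, the \emph{height} of the word, and of
its type, is
$$
h_\rho=y-\rho t.
$$
Types and heights add under concatenation. If $0\leq\rho\leq1$, each letter has
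$|h_\rho|\leq1$.

Substituting $\bm A$ for $a$ and $\bm B$ for $b$ turns a word into a matrix. The
product $\bm Q_{kl}=\bm Q_{kl}(\bm A,\bm B)$ is the sum of these matrices over all
words of type $(k+l,k)$. By idempotency, \eqref{E-T} can be written as
\begin{equation}\label{E-TQ}
\bm T_k=\bm Q_{k,n-1-k}(\bm A,\bm I\oplus\bm B).
\end{equation}

\subsection{Computational schemes}

A \emph{scheme} is a finite sequence that starts with $\bm I,\bm A,\bm B$. Each
further member is the sum or the product of two earlier members, or an earlier
member scaled by a nonzero constant. A \emph{multiplication} always means a
product of two members.

Every member expands into a polynomial in noncommuting variables $a,b$. Its
\emph{support} is the set of words with nonzero coefficients, and its
\emph{degree} is the greatest length of these words. Supports are nonempty. They
are united by addition, concatenated by multiplication, and unchanged by scaling.

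A scheme \emph{computes} $\bm Q_{kl}$ if one of its members equals $\bm Q_{kl}$
for all square matrices $\bm A,\bm B$ of every order. It \emph{computes}
$\bm T_k$ if one of its members equals $\bm T_k$ for all $\bm A,\bm B$ of order
$n$ with $\mathrm{Tr}(\bm B)\leq\mathbb1$. The schemes we construct do not need
the last condition.

\section{Preliminary results}\label{S-P}

\subsection{Schemes and rules}

We first check that no identity special to matrices of order $n$ can shorten a
scheme.

\begin{lemma}\label{L-support}
A member that computes $\bm Q_{kl}$ has as its support all words of type
$(k+l,k)$. A member that computes $\bm T_k$, where $1\leq k\leq n-2$, has as its
support the set $W_k$ of words with $k$ letters $a$ and length at most $n-1$.
\end{lemma}
\begin{proof}
A digraph with arcs labelled $a$ and $b$ defines matrices $\bm A,\bm B$ with
entries $\mathbb0,\mathbb1$, for which $\mathrm{Tr}(\bm B)\leq\mathbb1$. The entry
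$(i,j)$ of a member is nonzero exactly when some walk from $i$ to $j$ spells a
word of its support. A simple path that spells $w$ therefore tests whether $w$ is
in the support. This proves the first statement. It also shows that the support
$W$ in the second statement agrees with $W_k$ on words of length at most $n-1$.

Take the $a$-arcs $0\to1\to\cdots\to k+1$, an $a$-loop at $k+1$, and $b$-loops at
all vertices. A word with $j$ letters $a$ leads from $0$ to $\min(j,k+1)$. The
words of $W_k$ lead only to $k$, so every word of $W$ has $k$ letters $a$.

Suppose that $w\in W$ has length at least $n$. Delete letters $b$ to obtain a word
of length $n$, write this word around a directed $n$-cycle, and add $b$-loops at
all vertices. Some closed walk spells $w$. However, a closed walk that contains an
$a$ has length at least $n$, so the diagonal of $\bm T_k$ is zero. This is a
contradiction.
\end{proof}

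A \emph{rule} is an ordered pair $(u,v)$ of types of positive length. Given a set
$R$ of rules, we define \emph{derivable} words inductively. Both letters are
derivable. If $w',w''$ are derivable and the pair of their types is in $R$, then
$w'w''$ is derivable. The set $R$ \emph{covers} a set of types if all words of
these types are derivable.

\begin{lemma}\label{L-rules}
For a finite set $Z$ of types of positive length, the following statements hold.
\begin{enumerate}
\item If $R$ covers $Z$, then all $\bm Q_{y,t-y}$ with $(t,y)\in Z$ can be
computed with at most $|R|$ multiplications and $|R|$ additions.
\item Suppose that a scheme with $s$ multiplications computes these products.
Alternatively, suppose that $Z$ consists of types $(n-1,k)$ with
$1\leq k\leq n-2$, and the scheme computes the corresponding $\bm T_k$. Then $Z$
is covered by at most $s$ rules. The two lengths in each rule are the degrees of
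the factors in some multiplication of the scheme.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\bm X_{(1,1)}=\bm A$ and $\bm X_{(1,0)}=\bm B$. In order of increasing
length, define $\bm X_z=\bigoplus\bm X_u\bm X_v$. The sum is over the rules with
$u+v=z$ for which both factors are defined, and $z$ is skipped if there are none.
By idempotency, $\bm X_z$ is the sum over the derivable words of type $z$. This
gives the first statement.

For the second, discard the members on which no output depends. For each
remaining member $\bm X$ there are words $x,x'$ such that $xwx'$ is in the support
of one fixed output for every $w$ in the support of $\bm X$. By
Lemma~\ref{L-support}, all these $w$ have the same number of letters $a$. Hence
the longest of them have a common type $z(\bm X)$.

For every multiplication $\bm X\bm Y$ of members of positive degree, take the
rule $(z(\bm X),z(\bm Y))$. A longest word of a sum is a longest word of a
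summand. A longest word of a product is a concatenation of longest words of the
factors. By induction, every nonempty longest word of every member is derivable.
Lemma~\ref{L-support} now shows that $Z$ is covered.
\end{proof}

\subsection{Sliding a factor}

The next lemma finds a factor whose length is a multiple of $d$ and whose type is
determined by that length.

\begin{lemma}\label{L-slide}
Let $h=h_\rho$ or $h=-h_\rho$ for a real $\rho$. Let $c\geq0$, and let $d,L$ be
positive integers such that
$$
h(w[i_0,i_0+d])\leq0,\qquad h(w[i_0,i_0+Ld])>c.
$$
Then there are integers $i\in[i_0,i_0+d]$ and $j\in[1,L-1]$ with
$$
c<h(w[i,i+jd])\leq c+1.
$$
\end{lemma}
\begin{proof}
Take the least $j\geq0$ with $h(w[i_0,i_0+(j+1)d])>c$. Then $1\leq j\leq L-1$. The
height of $w[i,i+jd]$ is at most $c$ at $i=i_0$. At $i=i_0+d$ it equals
$$
h(w[i_0,i_0+(j+1)d])-h(w[i_0,i_0+d])>c.
$$
When $i$ increases by one, the length stays the same and the number of letters
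$a$ changes by at most one. The first $i$ at which the height exceeds $c$ is
therefore as required.
\end{proof}

For example, take $w=b^3a^9b^3$, $h=h_{1/2}$, $i_0=0$, $d=3$, $L=4$ and $c=1$.
Then $j=2$, and the factors of length $6$ at $i=0,1,2$ have heights $0,1,2$. This
gives $w=b^2\cdot ba^5\cdot a^4b^2\cdot b$. Both middle parts have lengths
divisible by $d$, and the outer parts have $d$ letters together.

\section{Subquadratic schemes}\label{S-U}

\subsection{Products along a line}

\begin{theorem}\label{T-line}
Let $0\leq\rho\leq1$. Then all products $\bm Q_{kl}$ with $k+l\leq n$ and
$|k-\rho(k+l)|\leq\sqrt n$ can be computed together with $O(n^{3/2})$
multiplications and additions, where the constant is absolute.
\end{theorem}
\begin{proof}
Put $m=\lceil\sqrt n\rceil$ and $h=h_\rho$. Take all rules $(u,v)$ of total length
at most $n$ of the following two kinds:
\begin{itemize}
\item[(i)] one of $u,v$ has length $1$, and the other has $|h|\leq9m$;
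\item[(ii)] both lengths are multiples of $m$, $\ 4m<|h(u)|\leq4m+1$, and
$|h(v)|\leq8m$.
\end{itemize}
There are $O(nm)$ rules of the first kind and $O((n/m)^2m)$ of the second, which
is $O(n^{3/2})$ in all.

Let $|w|\leq n$ and $|h(w)|\leq8m$. Call a nonempty word a \emph{remainder} of $w$
if it is obtained by deleting at most $m$ letters in total from the two ends. All
remainders have $|h|\leq9m$. By rules (i), $w$ is derivable as soon as one of its
remainders is.

We show by induction on $L$ that every such $w$ of length $Lm$ is derivable. If
$L=1$, a single letter is a remainder. If $L\geq2$ and $|h(w[m,Lm])|\leq8m$, we
apply the induction hypothesis to this remainder.

Otherwise, we may assume $h(w[m,Lm])>8m$, replacing $h$ by $-h$ if necessary. Then
$$
h(w[0,m])<0,\qquad h(w)>7m,\qquad h(w[0,(L-1)m])>6m.
$$
Apply Lemma~\ref{L-slide} with $i_0=0$, $d=m$, $c=4m$, and $L-1$ in place of $L$.
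It gives a remainder $w[i,i+(L-1)m]=w'w''$ in which both lengths are positive
multiples of $m$ and $4m<h(w')\leq4m+1$. Since $6m<h(w'w'')\leq9m$, we have
$2m-1<h(w'')<5m$. Both words are derivable by induction, and a rule (ii) joins
them. This completes the induction.

Finally, a nonempty word of length at most $n$ with $|h|\leq m$ has a remainder
that is a letter, or has length divisible by $m$ and $|h|\leq2m$. So it is
derivable, and Lemma~\ref{L-rules} applies.
\end{proof}

\subsection{Complete expansions}

To obtain all $\bm Q_{kl}$ with $k+l=n$ from Theorem~\ref{T-line}, we would need
about $\sqrt n$ lines, which saves nothing. Instead, we let different slopes share
their intermediate results. For $n\geq2$, put
$$
m=\lceil\sqrt n\rceil,\qquad g=\lceil n^{1/4}\rceil,\qquad
M=m(\lceil\log_2n\rceil+3).
$$

Given integers $1\leq t\leq n$ and $0\leq q\leq t/M$, the types $(t,y)$ with
$qM\leq y<(q+1)M$ form a \emph{cell} of length $t$ and \emph{slope}
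$\zeta=qM/t\in[0,1]$. Every word in the cell has $0\leq h_\zeta<M$.

The next lemma removes long ends of a word cheaply, provided they follow the slope
of the cell.

\begin{lemma}\label{L-trim}
For a cell of length $t$ and slope $\zeta$, and an integer $1\leq G<t$, there are
$O(M^2\log n)$ rules such that the following holds for every $R$ containing them.
Let $w=xw'x'$ be in the cell, where $|x|+|x'|=G$ and all prefixes of $x$ and
suffixes of $x'$ have $|h_\zeta|\leq M+1$. Suppose that $w'$ is derivable, and so
are all words whose length is a power of two less than $t$. Then $w$ is derivable.
\end{lemma}
\begin{proof}
Write $G=1+2+\cdots+2^{p-1}+G'$ with $0\leq G'<2^p$, and expand $G'$ in binary.
This gives a list of $O(\log n)$ powers of two with sum $G$. Every integer in
$[0,2^p-1]$ or in $[G',G]$, and hence every integer in $[0,G]$, is the sum of a
sublist.

Choose a sublist with sum $|x|$. Go through the whole list in a fixed order, and
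for each entry cut off a factor of that length. Cut from the left if the entry is
in the sublist, and from the right otherwise. The process ends at $w'$. At each
step, the lengths of the cut factor and of the rest are independent of $w$ and
$|x|$, and both words have $|h_\zeta|\leq3M+2$. So $O(M^2)$ rules suffice for each
step.
\end{proof}

\begin{theorem}\label{T-all}
Let $N$ be a set of $r$ integers in $[1,n]$. Then all products $\bm Q_{kl}$ with
$k+l\in N$ can be computed together with $O((r+n^{1/4})n^{3/2}\log^5n)$
multiplications and additions.
\end{theorem}
\begin{proof}
We mark a small set of cells, and show that each word in a marked cell reduces to
shorter words in marked cells. Then we count the rules that these reductions use.

\emph{Marked cells.} Let $\Gamma=\{jM,\ jgM:\ j=0,\ldots,g\}$. Mark every cell
whose length is in $N$ or is a power of two. Also mark a cell if it contains a
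type $z$ for which there exist
\begin{itemize}
\item a power of two $d\geq m$ that divides the length of $z$, and
\item an integer multiple $\rho\in[0,2]$ of $m/d$,
\end{itemize}
such that $|h_\rho(z)|$ is within $9M$ of an element of $\Gamma$.

For each $d$ there are at most $n/d$ lengths and $3d/m$ values of $\rho$. Each
such pair marks $O(g)$ cells, so $d$ contributes $O(ng/m)=O(n^{3/4})$ cells. There
are $O(\sqrt n)$ cells of any one length. The number of marked cells is therefore
\begin{equation}\label{E-cells}
O((r+n^{1/4})\sqrt n\log n).
\end{equation}

Let $w$ be in a marked cell of length $t\geq2$ and slope $\zeta$. Assume that all
shorter words in marked cells are derivable. Let $e$ be the least length of a
prefix or suffix of $w$ with $|h_\zeta|\geq M$, and put $e=\infty$ if there is
none. Then $e\geq M$, and all prefixes and suffixes of length at most $e$ have
$|h_\zeta|<M+1$.

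\emph{The case $e\geq t/4$.} Let $t-G$ be the largest power of two less than $t$.
Then $G\leq t/2\leq2e$, so we can delete $G$ letters with at most $e$ from each
end. By Lemma~\ref{L-trim}, $w$ is derivable.

\emph{The case $e<t/4$.} Suppose first that $h_\zeta(w[0,e])\leq-M$. Let $E$ be the
power of two with $e/4<E\leq e/2$. Cut $w[0,e]$ into at most three blocks of length
$E$, followed by shorter blocks whose lengths are distinct powers of two. There
are at most $M/m$ blocks, so one of them satisfies
\begin{equation}\label{E-block}
h_\zeta(w[i_0,i_0+d])\leq-m.
\end{equation}
Its length $d$ is a power of two with $m\leq d\leq E$.

Since $e-d\geq E$, there is an integer $G$ with
$$
i_0+d\leq G\leq i_0+e,\qquad G\equiv t\pmod E.
$$
We have $G<2e<\min(8E,t/2)$, and $t-G=Ld$ for a positive integer $L$. For
$i_0\leq i\leq i_0+d$, put $w_i=w[i,i+Ld]$. This word is obtained by deleting a
prefix of length $i\leq e$ and a suffix of length $G-i\in[0,e]$. Hence
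$|h_\zeta(w_i)|<4M$. By Lemma~\ref{L-trim}, it is enough to derive one of the
$w_i$.

Let $\rho$ be the largest multiple of $m/d$ that does not exceed $\zeta$, and put
$\Delta=(\zeta-\rho)(t-G)$. Then $0\leq\Delta<n$. Using \eqref{E-block}, we obtain
\begin{equation}\label{E-Delta}
h_\rho(w[i_0,i_0+d])\leq0,\qquad |h_\rho(w_i)-\Delta|<4M.
\end{equation}

If $\Delta<4M$, then $|h_\rho(w_{i_0})|<8M$. So $w_{i_0}$ is in a marked cell and
is derivable. Otherwise, write
$$
\lfloor\Delta/M\rfloor-4=j_1+j_2g,\qquad 0\leq j_1<g.
$$
Here $0\leq j_2\leq g$, because $\Delta/M\leq\sqrt n\leq g^2$. Both $c=j_1M$ and
$c'=j_2gM$ belong to $\Gamma$, and \eqref{E-Delta} gives
$$
c+c'<h_\rho(w_i)<c+c'+9M
$$
for all $i$. By Lemma~\ref{L-slide}, some $w_i$ factors as $w'w''$, where both
lengths are positive multiples of $d$ and
\begin{equation}\label{E-split}
c<h_\rho(w')\leq c+1,\qquad c'-1<h_\rho(w'')<c'+9M.
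\end{equation}
Both words are in marked cells, and so are derivable. We include the rule that
joins them.

If $h_\zeta(w[0,e])\geq M$, take for $\rho$ the least multiple of $m/d$ that is not
below $\zeta$, put $\Delta=(\rho-\zeta)(t-G)$, and change the signs of all heights.
If $e$ is attained by a suffix, read the word from right to left. The marking is
unaffected by either change.

\emph{Number of rules.} Fix a marked cell. The first case uses one value of $G$,
and the second uses at most eight values for each $E$. Thus there are $O(\log n)$
values of $G$, and Lemma~\ref{L-trim} contributes
$O(M^2\log^2n)=O(n\log^4n)$ rules.

The cell, the numbers $G$ and $d$, and the choice among the four symmetric
situations determine $\rho$, $c$ and $c'$. Then \eqref{E-split} leaves at most
$n/d$ types for $w'$, and for each of them $O(M)$ types for $w''$. Summing over
$G$ and the powers of two $d\geq m$ gives $O((nM/m)\log n)=O(n\log^2n)$ joining
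rules.

We multiply by \eqref{E-cells} and apply Lemma~\ref{L-rules}.
\end{proof}

\section{Lower bounds}\label{S-L}

The scheme of Theorem~\ref{T-line} balances rules that trim the ends of a word
against rules that cut it in the interior. We now show that such a trade-off is
unavoidable. Throughout, the lengths $n$ and $t$ are sufficiently large.

\subsection{Two counts and test words}

For a set $R$ of rules and real numbers $\tau,c$, we define two quantities.
\begin{itemize}
\item $K_R(\tau,c)$ is the number of rules $(u,v)\in R$ for which at least one of
$u$, $v$, $u+v$ has $|h_\tau-c|\leq1$.
\item $D_R(\tau,c)$ is the sum, over the rules $(u,v)\in R$ with
$|h_\tau(u+v)-c|\leq1$, of the lengths of those of $u,v$ that have
$|h_\tau|\leq1$.
\end{itemize}

\begin{lemma}\label{L-average}
Let $\tau$ be uniform on an interval of length $\delta$. Let $c$ be a random number
that, conditionally on $\tau$, falls in any given closed interval of length $2$
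with probability at most $\varepsilon$. Then
$$
\mathsf E\,(K_R(\tau,c)+D_R(\tau,c))\leq(3+4/\delta)\varepsilon|R|.
$$
\end{lemma}
\begin{proof}
A rule is counted in $K_R$ with probability at most $3\varepsilon$. A type of
length $s$ has $|h_\tau|\leq1$ with probability at most $2/(\delta s)$. So each of
the two types in a rule adds at most $s\cdot2\varepsilon/(\delta s)$ to the
expectation of $D_R$.
\end{proof}

Let $\varphi$ be a continuous piecewise linear function on $[0,t]$ with slopes in
$[0,1]$, such that $\varphi(0)=0$ and $\varphi(t)=y$ is an integer. Its
\emph{pieces} are its intervals of linearity, taken open on the right except for
the last. The \emph{test word} of $\varphi$ is the word $w$ of type $(t,y)$ whose
prefix of length $i$ has $\lfloor\varphi(i)\rfloor$ letters $a$. For every real
$\rho$,
\begin{equation}\label{E-round}
\bigl|h_\rho(w[i,j])-(\varphi(j)-\varphi(i)-\rho(j-i))\bigr|<1.
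\end{equation}

A derivation of $w$ is a binary tree whose nodes are intervals $[i,j]$ with integer
ends. The root is $[0,t]$, and the leaves have length $1$. Every other node $[i,j]$
is split at some point $l$ into $[i,l]$ and $[l,j]$ by a rule of $R$.

\begin{lemma}\label{L-descent}
Let three consecutive pieces $J_1,J_2,J_3$ have slopes $\tau,\sigma,\tau$, where
$J_2=[p,p')$ has length $\lambda>1$, and put $c=(\sigma-\tau)\lambda$. Suppose that
a derivation has a node $[i_0,j_0]$ with $i_0\in J_1$ and $j_0\in J_3$. Then it has
a chain of nodes $[i_0,j_0],\ldots,[i_s,j_s]$, each a child of the preceding one,
with the following properties.
\begin{enumerate}
\item The rules at these nodes are distinct and satisfy $|h_\tau(u+v)-c|<1$. Each
of the $s$ steps cuts off a factor with $|h_\tau|<1$. In particular, the chain cuts
off at most $D_R(\tau,c)$ letters.
\item The last node is split at a point of $J_2$, and its rule $(u,v)$ satisfies
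$$
|h_\sigma(u)+(\sigma-\tau)(p-i_s)|<1,\qquad
|h_\sigma(v)+(\sigma-\tau)(j_s-p')|<1.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
A node with left end in $J_1$ and right end in $J_3$ is not a leaf, since
$\lambda>1$. By \eqref{E-round}, it has $|h_\tau-c|<1$. If it is split in $J_1$ or
$J_3$, then one child lies within that piece and has $|h_\tau|<1$. The other child
again has its ends in $J_1$ and $J_3$, and we pass to it. The lengths decrease, so
the rules are distinct and we reach a node that is split in $J_2$. The last two
inequalities are \eqref{E-round} for its children, with $\rho=\sigma$.
\end{proof}

\subsection{Families of matrices}

\begin{theorem}\label{T-lower}
Over every idempotent semifield, the following statements hold.
\begin{enumerate}
\item A scheme that computes $\bm T_0,\ldots,\bm T_{n-1}$ has $\Omega(n^{3/2})$
multiplications.
\item Let $N$ be a set of $r$ integers in $[n/2,n]$ that are at least $\sqrt n$
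apart. A scheme that computes all $\bm Q_{kl}$ with $k+l\in N$ has
$\Omega(rn^{3/2})$ multiplications.
\item Let $0<\rho<1$ be fixed. A scheme that computes
$\bm Q_{\lfloor\rho t\rfloor,\,t-\lfloor\rho t\rfloor}$ for all $t\leq n$ has
$\Omega(n^{3/2})$ multiplications. The same is true if only even $t$ are required.
\item A scheme that computes $\bm T_0,\ldots,\bm T_{n-1}$, and in which every
multiplication has a factor of degree at most $n/16$, has $\Omega(n^2)$
multiplications.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R$ be the set of rules given by Lemma~\ref{L-rules}, where the outputs
$\bm T_0$ and $\bm T_{n-1}$ are ignored. Denote by $R_t$ the set of its rules with
total length in $(t-\sqrt n,t]$.

Fix $0<\delta\leq1/4$. Let $z=(t,y)$ be a covered type with $n/2\leq t\leq n$ and
$2\delta\leq y/t\leq1-2\delta$. We claim that, for $0\leq\tau\leq\delta$ and
$c=h_\tau(z)$,
\begin{equation}\label{E-main}
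K_{R_t}(\tau,c)+D_{R_t}(\tau,c)\geq\delta\sqrt n/2.
\end{equation}

Consider the test words of type $z$ with three pieces of slopes $\tau,1,\tau$. The
middle piece has length $\lambda=c/(1-\tau)\geq\delta t>1$. Its left end $p$ can be
anywhere in $(0,t-\lambda)$, and
$$
t-\lambda=(t-y)/(1-\tau)\geq2\delta t\geq\delta n.
$$
For each $p$, apply Lemma~\ref{L-descent} to the root of a derivation.

Suppose that, for some $p$, the chain cuts off at least $\sqrt n$ letters. Then so
do its steps from nodes longer than $t-\sqrt n$. These steps use rules in $R_t$, so
$D_{R_t}(\tau,c)\geq\sqrt n$.

Otherwise, for every $p$, the last rule $(u,v)$ is counted in $K_{R_t}(\tau,c)$, and
$0\leq i_s<\sqrt n$. By Lemma~\ref{L-descent},
$$
|p-i_s+h_1(u)/(1-\tau)|<2.
$$
Each rule thus confines $p$ to an interval of length $\sqrt n+4$. These intervals
cover $(0,t-\lambda)$, whence $K_{R_t}(\tau,c)\geq\delta n/(\sqrt n+4)$. This proves
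\eqref{E-main}.

We now average \eqref{E-main}, with $\tau$ uniform on $[0,\delta]$ and independent
of $z$.

For statements 1 and 2, take $\delta=1/8$, fix $t$, and let $y$ be a uniform integer
in $[t/4,3t/4]$. Lemma~\ref{L-average} applies to $R_t$ with $\varepsilon=O(1/n)$,
and gives $|R_t|=\Omega(n^{3/2})$. Statement 1 is the case $t=n-1$. Statement 2
follows because the sets $R_t$ with $t\in N$ are disjoint.

For statement 3, take $\delta=\min(\rho,1-\rho)/3$ and
$z=(t,\lfloor\rho t\rfloor)$, where $t$ is a uniform even integer in $[n/2,n]$. Then
$c$ is within $1$ of $(\rho-\tau)t$, and $\rho-\tau\geq2\delta$. So again
$\varepsilon=O(1/n)$. Inequality \eqref{E-main} remains true with $R$ in place of
$R_t$, and Lemma~\ref{L-average} gives $|R|=\Omega(n^{3/2})$.

For statement 4, choose $z$ and $\tau$ as for statement 1, and put
$p=(t-\lambda)/2$. Both outer pieces then have length at least $t/8$. The last node
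of the chain is split in the middle piece, and one of its children has length at
most $n/16$. Hence the chain has cut off at least $t/8-n/16$ letters. Thus
$D_R(\tau,c)=\Omega(n)$ for all $z$ and $\tau$, and Lemma~\ref{L-average} gives
$|R|=\Omega(n^2)$.
\end{proof}

\subsection{A single matrix}

With one output, we cannot average over the type of the root. A fourth piece
forces a node of random type inside the derivation.

\begin{theorem}\label{T-single}
Let $0<\delta\leq1/4$ be fixed, and let $2\delta\leq k/t\leq1-2\delta$. Then a scheme
that computes $\bm Q_{k,t-k}$, or computes $\bm T_k$ for $n=t+1$, has
$\Omega(t^{4/3})$ multiplications.
\end{theorem}
\begin{proof}
By Lemma~\ref{L-rules}, it suffices to bound the size of a set $R$ that covers the
type $(t,k)$. Choose, independently and uniformly,
$$
\tau\in[0,\delta],\qquad\sigma\in[1-\delta,1],\qquad
\lambda_2,\lambda_3\in(1,\delta t).
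$$
Note that $1/2\leq\sigma-\tau\leq1$. Define $\lambda_1,\lambda_4$ by
$$
\lambda_1+\lambda_3=\frac{\sigma t-k}{\sigma-\tau},\qquad
\lambda_2+\lambda_4=\frac{k-\tau t}{\sigma-\tau}.
$$
Both right-hand sides are at least $\delta t$, so $\lambda_1,\lambda_4>0$. Take
pieces $J_1,\ldots,J_4$ with these lengths and with slopes
$\tau,\sigma,\tau,\sigma$, and denote the break points by $p_1<p_2<p_3$. The test
word has type $(t,k)$. Fix one derivation for each word of this type.

Consider the shortest node with left end in $J_1$ and right end in $J_4$. It is not
a leaf, and by minimality it is split in $J_2$ or $J_3$. We bound the probability of
each alternative.

Suppose it is split at $j\in J_3$ by a rule $(u,v)$. Put
$c=(\sigma-\tau)\lambda_2$, $K=K_R(\tau,c)$ and $D=D_R(\tau,c)$. By \eqref{E-round},
$$
|h_\tau(u)-c|<1,\qquad|h_\sigma(v)+(\sigma-\tau)(p_3-j)|<1.
$$
Apply Lemma~\ref{L-descent} to the left child. We obtain a last rule $(u',v')$ and a
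point $j_s$ with
$$
|h_\sigma(v')+(\sigma-\tau)(j_s-p_2)|<1,\qquad0\leq j-j_s\leq D.
$$
Both rules are counted in $K$. Since $\lambda_3=p_3-p_2$, addition gives
$$
\left|\lambda_3-(j-j_s)+\frac{h_\sigma(v)+h_\sigma(v')}{\sigma-\tau}\right|<4.
$$
Therefore $\lambda_3$ lies in a union of at most $K^2$ intervals of length $D+8$.
This union depends only on $\tau$, $\sigma$ and $\lambda_2$.

Given $\tau$ and $\sigma$, the number $c$ is uniform on an interval of length at
least $(\delta t-1)/2$. By Lemma~\ref{L-average} and Markov's inequality, there is a
constant $C$, depending only on $\delta$, such that $K+D\leq x=C|R|/t$ with
probability at least $3/4$. The split is thus in $J_3$ with probability at most
\begin{equation}\label{E-prob}
\frac14+\frac{x^2(x+8)}{\delta t-1}.
\end{equation}

If the split is in $J_2$, apply Lemma~\ref{L-descent} to the right child and the
pieces $J_2,J_3,J_4$. The same argument applies with left and right, $\tau$ and
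$\sigma$, and $\lambda_2$ and $\lambda_3$ interchanged. It confines $\lambda_2$ in
terms of $K_R(\sigma,c')$ and $D_R(\sigma,c')$, where $c'=(\tau-\sigma)\lambda_3$,
and gives the bound \eqref{E-prob} again.

The two probabilities add up to $1$. Hence $x^2(x+8)\geq(\delta t-1)/4$, which yields
$x=\Omega(t^{1/3})$ and $|R|=\Omega(t^{4/3})$.
\end{proof}

\section{Applications}\label{S-A}

\subsection{Evaluation of the direct solution}

We combine identity \eqref{E-TQ} with Theorems~\ref{T-line} and~\ref{T-all}, taking
$\rho=k/(n-1)$ in the former and $N=\{n-1\}$ in the latter. Together with
Theorem~\ref{T-lower}, this gives the next result.

\begin{corollary}
The matrices \eqref{E-T} of the solution in \cite{K1} can all be computed with
$O(n^{7/4}\log^5n)$ multiplications and additions, and any one of them with
$O(n^{3/2})$. Every scheme that computes them all has $\Omega(n^{3/2})$
multiplications.
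\end{corollary}

With ordinary matrix multiplication, all these matrices are obtained in
$O(n^{19/4}\log^5n)$ scalar operations, in place of $O(n^5)$. The improvement is
asymptotic, and we have not optimized the constants or logarithms. If only the
minimum of the optimization problem is wanted, it can be found faster by cycle mean
methods such as \cite{Karp}, which never form the matrices $\bm T_k$.

\subsection{Cases with matching bounds}

Theorems~\ref{T-line} and~\ref{T-all}, with statements 3 and 2 of
Theorem~\ref{T-lower}, determine the exponent in two cases.

\begin{corollary}
The least number of multiplications in a scheme that computes
$\bm Q_{11},\ldots,\bm Q_{nn}$ is $\Theta(n^{3/2})$. For $r\geq n^{1/4}$ exponents in
$[n/2,n]$ that are at least $\sqrt n$ apart, the least number for all coefficients of
the corresponding binomial powers is $rn^{3/2}$, up to a factor $O(\log^5n)$.
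\end{corollary}

\subsection{Context-free grammars}

A set of rules is a grammar in Chomsky normal form whose nonterminals are types.
Conversely, if such a grammar generates words of one type only, then each useful
nonterminal also generates words of one type. Its binary productions thus give a set
of rules. The proofs of Theorems~\ref{T-line} and~\ref{T-single} therefore yield the
following.

\begin{corollary}
The smallest grammar in Chomsky normal form for the binary words with $n$ zeros and
$n$ ones has $\Omega(n^{4/3})$ and $O(n^{3/2})$ productions.
\end{corollary}

It remains open where the exponent lies in $[4/3,3/2]$ for one central product, and in
$[3/2,7/4]$ for one complete expansion.

\end{document}
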